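# The Cost of a Legendre-Bregman Projection on an Unknown Quantum State

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Kullback-Leibler divergence, the Legendre-Bregman projection sends a state $\rho$ to $\exp(\ln\rho+\Lambda)$. This is the update step of quantum iterative scaling and matrix AdaBoost. Its classical counterpart can be performed on samples by rejection. We determine its cost when $\rho$ is an unknown quantum state. If $\rho$ has rank at most $r$ and $\|\Lambda\|\le K$, then preparing one copy of the normalized update to trace distance $\varepsilon$ takes
$$r^2\exp\Big((1+o(1))\,\frac{K\sqrt{K^2+4}}{4\varepsilon}\Big)$$
copies of $\rho$ in the worst case. The number of queries to a state preparation unitary is the square root of this expression. The $o(1)$ term vanishes as $\varepsilon\to0$, uniformly in $r\ge4$, in $K\ge1$, and in the dimension. We also prove a dimension-free modulus of continuity of optimal order for the projection.

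## 1 Introduction

Iterative scaling [DR72] and boosting repeatedly replace a distribution $p(x)$ by one proportional to $p(x)e^{\Lambda(x)}$. This step does not require a description of $p$. If $|\Lambda|\le K$, one draws $x$ from $p$ and keeps it with probability $e^{\Lambda(x)-K}$. An output with error $\varepsilon$ then costs $O(e^{2K}\ln(1/\varepsilon))$ samples, whatever the size of the domain. Boosting by filtering [Fre95] rests on this kind of rejection sampling.

Ji [Ji22] extended these algorithms to Hermitian matrices. The update becomes the Legendre-Bregman projection $\mathcal L(Y,\Lambda)=\exp(\ln Y+\Lambda)$, which he defined for singular $Y$ and showed to be continuous. He also suggested holding $Y$ as a quantum state and computing the update by quantum algorithmic techniques. When the logarithm of the initial matrix is known, this is Gibbs state preparation, the setting of the convergence analysis in [GJW24]. Quantum iterative scaling allows an arbitrary prior state, however, and that prior may be available only as a physical system.

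We therefore ask: *"How many copies of an unknown state does one Legendre-Bregman projection consume?"*

The closest earlier work is by Qiu, Koor, and Rebentrost [QKR24], who call the normalized update the quantum Esscher transform. They assume purified query access to $\rho$ and a lower bound on its eigenvalues. Their cost is polylogarithmic in $1/\varepsilon$ and polynomial in the inverse of that lower bound. For a full-rank state in dimension $d$, their state preparation bound is at least of order $d^{3/2}$. We know of no earlier algorithm with a rank-dependent guarantee free of spectral assumptions, and of no earlier lower bound. We give two results.

First, we *quantify the continuity* of the projection. If two states are within $e^{-K-L}$ in trace norm, their normalized updates are within trace distance $(K+1)^2/L$, in every dimension. The order $K^2/L$ is attained in dimension four. Qualitative continuity is due to Donald [Don91] for von Neumann algebras, and to Ji [Ji22, Lemma 3.3] for matrices and general Legendre functions.

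Second, we determine the *sample complexity* $\mathsf S$ and the *query complexity* $\mathsf Q$, including the constant in the exponent (Theorem 5.2):
$$\mathsf S=r^2\exp\Big((1+o(1))\frac{K\sqrt{K^2+4}}{4\varepsilon}\Big),\qquad \mathsf Q=r\exp\Big((1+o(1))\frac{K\sqrt{K^2+4}}{8\varepsilon}\Big).$$
Thus non-commutativity turns a cost logarithmic in $1/\varepsilon$ into one exponential in $1/\varepsilon$, already for two qubits. For fixed $K$ and fixed small $\varepsilon$, the costs are $\Theta(r^2)$ and $\Theta(r)$. Tomography takes $\Theta(rd)$ copies (see [PSTW25]). So a single update is as expensive as learning the state when the rank is full, and is cheaper when the rank is small.

### 1.1 Techniques

An eigenvalue $e^{-L}$ of $\rho$ is invisible to far fewer than $e^L$ copies. In the Hamiltonian $\ln\rho+\Lambda$, however, it creates a gap of only $L$. A coupling of strength $K$ across this gap shifts the leading eigenvalue by about $K^2/L$ and rotates its eigenvector by about $K/L$. These two effects combine to give the constant $K\sqrt{K^2+4}$.

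For the upper bound, we express the difference of two projections exactly in terms of differences of fractional powers of their arguments. This shows that the two effects above are the worst possible in every dimension. The algorithm tosses a coin and either raises or suppresses the small eigenvalues of $\rho$, which halves the error bound. It then performs rejection sampling with Hastings' belief propagation operator [Has07]. We implement that operator by interaction picture simulation [BCC+15, LW18], using an encoding of $\rho$ of the kind introduced by Gilyén and Li [GL20].

For the lower bound, we put a random state in a block of small weight. This is a standard dilution step (see [LJ26] for a recent use). The update depends on the support of that block, so we need to hide the support. We do so by adding a heavier random state of low rank. Gaussian integration by parts and a monotonicity property of Schur polynomials then show that no channel can correlate its output with the hidden support.

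The simulation theorem of Tang, Wright, and Zhandry [TWZ25] transfers the upper bound to samples and the lower bound to queries.

## 2 Preliminary

All spaces are finite dimensional. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator norm, and $\operatorname{dist}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$.

For $A\succ0$ and Hermitian $\Lambda$, let $\mathcal L(A,\Lambda)=\exp(\ln A+\Lambda)$. For singular $A\succeq0$, we compress $\Lambda$ to the support of $A$, evaluate there, and extend by zero. The result is the limit of $\mathcal L(A+zI,\Lambda)$ as $z\downarrow0$ [Ji22, Section 3]. For $A\ne0$, put
$$A^\Lambda=\mathcal L(A,\Lambda)/\operatorname{tr}\mathcal L(A,\Lambda).$$
Throughout,
$$K\ge1,\qquad\|\Lambda\|\le K,\qquad\kappa=K\sqrt{K^2+4}.$$
Note that $K^2\le\kappa\le\sqrt5K^2$ and $\operatorname{tr}\mathcal L(A,\Lambda)\ge e^{-K}\operatorname{tr}A$. Asymptotic notation is always uniform in $K$, the rank, and the dimension.

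### 2.1 Inequalities

We use Hölder's inequality for Schatten norms freely.

**Lemma 2.1** ([BKS75, And88]). *For $A,A'\succeq0$ and $0<s\le1$, we have $\|A^s-A'^s\|_{1/s}\le\|A-A'\|_1^s$.*

A *Gaussian matrix* has independent standard complex Gaussian entries.

**Lemma 2.2** ([MK00, HT03]). *If $G$ is a $2k\times k$ Gaussian matrix with $k\ge2$, then $\operatorname{tr}(G^\dagger G)^{-1}$ has mean $1$ and variance $2/(k^2-1)$. There are absolute constants $c,C>0$ such that, for $k'\le3m/4$, the singular values of an $m\times k'$ Gaussian matrix lie in $[c\sqrt m,C\sqrt m]$ except with probability at most $Ce^{-cm}$.*

**Lemma 2.3** ([KT21]). *If $\lambda'\subseteq\lambda$ are Young diagrams with at most $n$ rows, the ratio of Schur polynomials $s_\lambda/s_{\lambda'}$ is nondecreasing in each variable on $(0,\infty)^n$.*

### 2.2 Schur-Weyl Duality

We write $(\mathbb C^m)^{\otimes j}=\bigoplus_\lambda V_\lambda\otimes S^\lambda$ for the decomposition under the unitary and symmetric groups, and $P_\lambda$ for the projection onto a summand.

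Under permutations fixing the last factor, $S^\lambda$ splits without multiplicity into the spaces $S^{\lambda-\square}$, one for each removable box. The sum of the transpositions $(i\;j)$ over $i<j$ acts on $S^{\lambda-\square}$ as the *content* of the box, its column index minus its row index. Distinct removable boxes have distinct contents [OV96].

Let $\operatorname{ht}\lambda$ be the number of rows of $\lambda$. For every state $\sigma$,
$$\sum_\lambda(\operatorname{ht}\lambda)\operatorname{tr}(P_\lambda\sigma^{\otimes j})\le2\sqrt j;\tag{1}$$
see [PSTW25, Section 1.2.3].

### 2.3 Input Models

**Definition 2.1.** The sample complexity $\mathsf S(d,r,K,\varepsilon)$ is the least $n$ with the following property. For every Hermitian $\Lambda$ on $\mathbb C^d$ with $\|\Lambda\|\le K$, there is a channel $\mathcal E$ such that
$$\operatorname{dist}(\mathcal E(\rho^{\otimes n}),\rho^\Lambda)\le\varepsilon$$
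for all states $\rho$ of rank at most $r$.

The query complexity $\mathsf Q(d,r,K,\varepsilon)$ is defined in the same way for circuits making $n$ calls to $U$ and $U^\dagger$. Here $U$ is an arbitrary unitary on $\mathbb C^d\otimes\mathbb C^{2r}$ such that $U|0\rangle$ purifies $\rho$. Other gates are free.

**Proposition 2.1** (Theorem 1.5 of [TWZ25]). *For a circuit making $q$ such calls, $O(q^2/\theta)$ copies of $\rho$ suffice to produce, within trace distance $\theta$, the average of its output over some distribution of valid unitaries $U$.*

By convexity of the trace distance,
$$\mathsf S(d,r,K,\varepsilon+\theta)=O\big(\mathsf Q(d,r,K,\varepsilon)^2/\theta\big).\tag{2}$$

A unitary circuit *encodes* a contraction $A$ within $\theta$ if its block with all ancillas in $|0\rangle$ is within $\theta$ of $A$ in operator norm. Our encodings use the oracle only through the reflection $U(I-2|0\rangle\langle0|)U^\dagger$. This reflection is its own inverse, and its controlled version takes two queries. The *cost* of an encoding is the number of controlled reflections it uses.

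**Proposition 2.2** (see [GSLW19]).

1. *Encodings can be multiplied. Costs and errors add.*
2. *If $A_i$ is encoded within $\theta_i$ and $\sum_i|c_i|\le1$, then $\sum_ic_iA_i$ can be encoded within $\sum_i|c_i|\theta_i$. The cost is the largest individual cost, since the circuits share their oracle calls when run in superposition.*
3. *If a Hermitian $A$ is encoded exactly, and $p$ is a complex polynomial with $|p|\le1$ on $[-1,1]$, then $p(A)/4$ can be encoded at $O(\deg p)$ times the cost.*
4. *If $V$ is unitary and $V/C$ is encoded within $\theta$ for an absolute constant $C\ge1$, then $V$ can be encoded within $O(\theta)$ at $O(1)$ times the cost.*

We also apply item 2 to integrals. Our integrands are jointly continuous in $\rho$ and in parameters from a compact set, so finite sums approximate the integrals uniformly in $\rho$ at no extra cost.

## 3 Continuity of the Legendre-Bregman Projection

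### 3.1 A Difference Formula

For $Y,Y'\succeq0$ and $0<s<1$, define
$$\Psi_s(Y,Y';D)=Y^{1-s}\Lambda D+D\Lambda Y'^{\,1-s}+\int_0^{1-s}Y^u\Lambda D\Lambda Y'^{\,1-s-u}\,du.$$

**Lemma 3.1.** *Let $A,A'\succeq0$, $Y=\mathcal L(A,\Lambda)$, and $Y'=\mathcal L(A',\Lambda)$. Then*
$$Y-Y'=A-A'+\int_0^1\Psi_s(Y,Y';A^s-A'^s)\,ds.\tag{3}$$

*Proof.* Suppose first that $A,A'\succ0$. For $B\succ0$ and large real $z$, let
$$R_B=(z-\ln B)^{-1}=\int_0^\infty e^{-zt}B^t\,dt.$$
The resolvent identity gives $R_Y=(I+R_Y\Lambda)R_A$ and $R_{Y'}=R_{A'}(I+\Lambda R_{Y'})$. Hence
$$R_Y-R_{Y'}=R_Y(\ln A-\ln A')R_{Y'}=(I+R_Y\Lambda)(R_A-R_{A'})(I+\Lambda R_{Y'}).$$
Inverting the Laplace transform turns products into convolutions, and evaluating at $t=1$ gives (3). The singular case follows by adding a small multiple of $I$ to $A$ and $A'$ and using dominated convergence. ∎

**Theorem 3.1.** *Let $\rho$ be a state, $L>0$, and $\sigma\succeq0$ with $\|\rho-\sigma\|_1\le e^{-K-L}$. Put $Y=\mathcal L(\rho,\Lambda)$ and $Y'=\mathcal L(\sigma,\Lambda)$. Then*
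$$\operatorname{dist}(\rho^\Lambda,\sigma^\Lambda)\le\frac{\|Y-Y'\|_1}{\max(\operatorname{tr}Y,\operatorname{tr}Y')}\le\frac{(K+1)^2}{L}.$$

*Proof.* The first inequality follows from the triangle inequality and $|\operatorname{tr}Y-\operatorname{tr}Y'|\le\|Y-Y'\|_1$. Let $Z$ be the denominator. Since $Z\ge e^{-K}$, Lemma 2.1 gives
$$\|\Psi_s(Y,Y';\rho^s-\sigma^s)\|_1\le(2K+K^2)Z^{1-s}\|\rho-\sigma\|_1^s\le(2K+K^2)Ze^{-sL}.$$
Integrate this in (3), and use $\|\rho-\sigma\|_1\le Ze^{-L}\le Z/L$. ∎

### 3.2 Modifying the Small Eigenvalues

Given $r$ and $L\ge1$, put $\mu=e^{-K-L}/(4r)$. Let $\chi$ equal $1$ on $[0,\mu]$, equal $0$ on $[2\mu,\infty)$, and be affine in between. Define
$$h_+(x)=\ln\max(x,\mu),\qquad h_-(x)=h_+(x)-L^2\chi(x).\tag{4}$$
Both functions $y\mapsto h_\pm(y^2)$ are Lipschitz with constant $5L^2/\sqrt\mu$.

**Theorem 3.2.** *Let $\rho$ be a state on a space of dimension at most $2r$, and let $\sigma_\pm=\exp h_\pm(\rho)$. Then $\|\rho-\sigma_\pm\|_1\le e^{-K-L}$. As $\eta=K^2/L\to0$,*
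$$\operatorname{dist}\Big(\rho^\Lambda,\frac{\sigma_+^\Lambda+\sigma_-^\Lambda}{2}\Big)\le\frac{\kappa}{4L}+o(\eta).$$

*Proof.* Matrix error terms in this proof are in trace norm. Let $P$ be the spectral projection of $\rho$ for $[0,2\mu]$. The commuting matrices $\rho$, $\sigma_\pm$, and $\rho(I-P)$ agree outside the range of $P$. On that range, their eigenvalues lie in $[0,2\mu]$. They are therefore within $4r\mu=e^{-K-L}$ of one another.

Put $Z=\operatorname{tr}\mathcal L(\rho,\Lambda)$, $A_\pm=\mathcal L(\sigma_\pm,\Lambda)/Z$, and $\omega=(\rho(I-P))^\Lambda$. The support projection of $\omega$ is $I-P$. By Theorem 3.1, the matrices $\rho^\Lambda$ and $A_\pm$ are within $\zeta=O(\eta)$ of $\omega$. With $\Delta=\rho^\Lambda-\frac12(A_++A_-)$, normalizing $A_\pm$ gives
$$\rho^\Lambda-\tfrac12(\sigma_+^\Lambda+\sigma_-^\Lambda)=\Delta-\omega\operatorname{tr}\Delta+O(\eta^2).\tag{5}$$

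We first linearize $\Delta$. Let $D_s^\pm=Z^{-s}(\rho^s-\sigma_\pm^s)$, so that $\|D_s^\pm\|_{1/s}\le e^{-sL}$. Divide (3) by $Z$. The term outside the integral and the range $s\ge1/2$ contribute $O(K^2e^{-L/2})=o(\eta)$. For $s\le1/2$, Lemma 2.1 gives
$$\|\Psi_s(\rho^\Lambda,A_\pm;D_s^\pm)-\Psi_s(\omega,\omega;D_s^\pm)\|_1\le\Big(2K\sqrt\zeta+3K^2\int_0^1\zeta^u\,du\Big)e^{-sL}.$$
The integral of the right side over $s$ is also $o(\eta)$. Thus, with $D_s=\frac12(D_s^++D_s^-)$,
$$\Delta=\int_0^{1/2}\Psi_s(\omega,\omega;D_s)\,ds+o(\eta).\tag{6}$$

Averaging the two signs gains a factor of two. Checking $x\le\mu$ and $\mu\le x\le2\mu$ separately gives
$$\big|x^s-\tfrac12e^{sh_+(x)}-\tfrac12e^{sh_-(x)}\big|\le\tfrac12(2\mu)^s(1+e^{-sL^2}).$$
Since $D_s=PD_sP$ has rank at most $2r$,
$$\int_0^{1/2}\|D_s\|_{1/s}\,ds\le\int_0^\infty\tfrac12e^{-sL}(1+e^{-sL^2})\,ds\le\frac1{2L}+\frac1{2L^2}.\tag{7}$$

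Now test (5) against a Hermitian $F$ with $\|F\|\le1$. The result is $\operatorname{tr}(\bar F\Delta)+O(\eta^2)$, where $\bar F=F-\operatorname{tr}(\omega F)I$. Set
$$a=\|(I-P)\bar F\omega^{1/2}\|_2,\qquad b=\|P\bar F\omega^{1/2}\|_2.$$
Then $a^2+b^2=\operatorname{tr}(\omega\bar F^2)\le1$. For $s<1/2$, the first term of $\Psi_s$ satisfies
$$|\operatorname{tr}(\bar F\omega^{1-s}\Lambda D_s)|\le b\,\|\omega^{1/2-s}\Lambda D_s\|_2\le bK\|D_s\|_{1/s}.$$
The second term gives the complex conjugate.

For the third term, let $u+v=1-s$, $p=u/(2-2s)$, and $q=v/(2-2s)$. Then $p+q=1/2$, $p\le u$, and $q\le v$. In an eigenbasis of $\omega$, with sums over its support,
$$\|\omega^q\bar F\omega^p\|_2^2=\sum_{i,j}\omega_i^{2q}\omega_j^{2p}|\bar F_{ij}|^2\le\sum_{i,j}(2q\omega_i+2p\omega_j)|\bar F_{ij}|^2=a^2.$$
Therefore
$$|\operatorname{tr}(\bar F\omega^u\Lambda D_s\Lambda\omega^v)|\le a\,\|\omega^{u-p}\Lambda D_s\Lambda\omega^{v-q}\|_2\le aK^2\|D_s\|_{1/s}.$$
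By Cauchy-Schwarz, $2bK+aK^2\le\kappa$. Equations (6) and (7) now bound the trace norm of (5) by $\kappa/(2L)+o(\eta)$. ∎

### 3.3 A Qubit Example

Let $\sigma_x,\sigma_z$ be Pauli matrices, and let
$$N=\begin{pmatrix}K^2&K\\K&0\end{pmatrix}.$$
The eigenvalues of $N$ are $(K^2\pm\kappa)/2$, so $\|N\|_1=\kappa$.

**Lemma 3.2.** *We have $\mathcal L(\operatorname{diag}(1,0),K\sigma_x)=|0\rangle\langle0|$. For $u\ge K^2$,*
$$\mathcal L(\operatorname{diag}(1,e^{-u}),K\sigma_x)=|0\rangle\langle0|+N/u+O(K^4/u^2).$$

*Proof.* The first claim holds because $\langle0|\sigma_x|0\rangle=0$. For the second, let $\alpha>0$ solve $\alpha(u+\alpha)=K^2$. Then $\alpha\le K^2/u\le1$ and $\alpha=K^2/u+O(K^4/u^3)$. The matrix in the exponent has eigenvalues $\alpha$ and $-u-\alpha$, and its top eigenvector is proportional to $(1,\alpha/K)$. Its exponential is thus $(1+\alpha)|0\rangle\langle0|+(\alpha/K)\sigma_x+O(\alpha^2+e^{-u})$. ∎

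## 4 Projection Algorithm

We first reduce to the case $\Lambda=KR$, where $R$ is a Hermitian unitary. Add a qubit, replace $\rho$ by $\rho\oplus0$, and take
$$R=\begin{pmatrix}\Lambda/K&\sqrt{I-\Lambda^2/K^2}\\ \sqrt{I-\Lambda^2/K^2}&-\Lambda/K\end{pmatrix}.$$
Then $(\rho\oplus0)^{KR}=\rho^\Lambda\oplus0$, and the added qubit can be discarded at the end.

After this reduction, the space $\mathcal K=\operatorname{supp}\rho+R\operatorname{supp}\rho$ has dimension at most $2r$ and is invariant under $\rho$ and $R$. It is used only in the analysis.

### 4.1 The Rejection Filter

**Lemma 4.1.** *Let $h$ be a real function such that $y\mapsto h(y^2)$ is Lipschitz with constant $\Gamma\ge1$, and let $H=h(\rho)$. For $v\in[0,1]$, $t\in\mathbb R$, and $0<\theta<1/2$, the unitary $e^{it(H+v\Lambda)}$ can be encoded within $\theta$ at cost $\Gamma\sqrt r\operatorname{poly}(K,1+|t|,1/\theta)$.*

*Proof.* Maximally entangle the purifying register $\mathbb C^{2r}$ with a second copy of that register, apply $U(I-2|0\rangle\langle0|)U^\dagger$, and undo the entangling step. This encodes $I-\rho/r$ exactly.

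For $|u|\le1$, the function
$$\varphi\mapsto\exp\big(iu\,h(2r\sin^2(\varphi/2))\big)$$
is even, $2\pi$-periodic, and Lipschitz with constant at most $\Gamma\sqrt r$. Convolution with the Jackson kernel approximates it within $\theta'$ by a polynomial in $\cos\varphi$ that is bounded by $1$ and has degree $O(\Gamma\sqrt r/\theta')$. The substitution $x=2r\sin^2(\varphi/2)$ gives $\cos\varphi=1-x/r$. So Proposition 2.2(3) encodes $e^{iuH}/4$ within $\theta'$.

For $|t|\le1/K$, the Dyson series writes the order-$n$ term of $e^{it(H+v\Lambda)}$ as an integral of products
$$e^{iu_0H}Re^{iu_1H}\cdots Re^{iu_nH},\qquad |u_j|\le1,$$
with total absolute weight at most $1/n!$. In terms of the factors $e^{iuH}/4$, the weight of the whole series is at most $4e^4$. Truncating at order $O(\ln(1/\theta'))$ therefore encodes $e^{it(H+v\Lambda)}/(4e^4)$ within $O(\theta')$. Proposition 2.2(4) removes the constant factor.

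For general $t$, multiply $\lceil K|t|\rceil$ such encodings, taking $\theta'$ to be a small multiple of $\theta/(1+K|t|)$. ∎

**Lemma 4.2.** *Under the same assumptions, there is an operator $M$ in the unital algebra generated by $\rho$ and $R$ such that*
$$Me^HM^\dagger=e^{H+\Lambda},\qquad\|M\|\le e^{K/2}.$$
*Moreover, $e^{-K/2}M$ can be encoded within $\theta$ at cost $\Gamma\sqrt r\operatorname{poly}(K,1/\theta)$.*

*Proof.* We use the belief propagation operator [Has07, AAKS21]. The probability density $g(t)=\frac2\pi\ln\coth(\pi|t|/2)$ has Fourier transform $\tanh(x/2)/(x/2)$. Put $H_v=H+v\Lambda$ and
$$\Phi_v=K\int g(t)\,e^{itH_v}Re^{-itH_v}\,dt.$$
Comparing entries in an eigenbasis of $H_v$ shows that $\frac{d}{dv}e^{H_v}=\frac12(\Phi_ve^{H_v}+e^{H_v}\Phi_v)$. Hence the required identity holds for
$$M=\sum_{n\ge0}2^{-n}\int_{1\ge v_1\ge\dots\ge v_n\ge0}\Phi_{v_1}\cdots\Phi_{v_n}\,dv.$$
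This is a linear combination of unitaries with total weight $e^{K/2}$. Restricting $n$ and every $|t|$ to $O(K+\ln(1/\theta))$ discards weight at most $\theta/2$, because $g$ has exponential tails. Lemma 4.1 and Proposition 2.2(1,2) encode the remaining terms to the required accuracy. ∎

### 4.2 Projection by Rejection Sampling

> **Algorithm 1: Legendre-Bregman projection of an unknown state.**
>
> **Require:** A state preparation unitary for $\rho$ of rank at most $r$.
>
> **Input:** $\Lambda=KR$, an accuracy $\varepsilon$, and a parameter $L$.
>
> **Output:** An approximation of $\rho^\Lambda$.
>
> 1. Choose a sign uniformly at random. Let $M$ be the operator of Lemma 4.2 for the function $h_\pm$ in (4).
> 2. Repeat at most $\lceil6e^{2K}\ln(1/\varepsilon)\rceil$ times:
>    - Prepare a fresh copy of $\rho$.
>    - Apply an encoding of $e^{-K/2}M$ within $\theta=\varepsilon^2e^{-2K}$.
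>    - Measure the ancillas. If all are zero, return the system.
> 3. Return an arbitrary state.

**Theorem 4.1.** *Fix $\gamma\in(0,1/2]$ and let $L=(1+\gamma)\kappa/(4\varepsilon)$. For $\varepsilon\le\varepsilon_0(\gamma)$, Algorithm 1 has error at most $\varepsilon$ and makes $r\,e^{L/2}\operatorname{poly}(e^K/\varepsilon)$ queries.*

*Proof.* Define $\sigma_\pm=\exp h_\pm(\rho)$ on $\mathcal K$, and extend by zero. Since $\mathcal K$ is invariant under $\rho$ and $R$, we have $M\sigma_\pm M^\dagger=\mathcal L(\sigma_\pm,\Lambda)$. For small $\varepsilon$, we also have $\|\rho-\sigma_\pm\|_1\le e^{-K-L}\le\theta$.

The unnormalized state accepted in one trial is therefore within $3\theta$ in trace norm of $e^{-K}\mathcal L(\sigma_\pm,\Lambda)$. The latter has trace at least $e^{-2K}/2$. So a trial succeeds with probability at least $e^{-2K}/3$, and its output is within $O(\varepsilon^2)$ of $\sigma_\pm^\Lambda$. All trials fail with probability at most $\varepsilon^2$.

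Since $K^2/L=\Theta(\varepsilon)$, Theorem 3.2 bounds the total error by $\varepsilon/(1+\gamma)+o(\varepsilon)\le\varepsilon$. The query count follows from Lemma 4.2 with
$$\Gamma\sqrt r=5L^2\sqrt{r/\mu}=10L^2r\,e^{(K+L)/2}.\qquad∎$$

## 5 Lower Bounds

In Sections 5.1–5.3, fix $\gamma\in(0,1/2]$ and put
$$L=(1-\gamma)\frac{\kappa}{4\varepsilon},\qquad\Lambda=K\sigma_x\otimes I.$$
Our instances have dimension at most $r$, and we embed them in $\mathbb C^d$. We may assume that the output is supported on the same subspace, by applying a final channel that maps into that subspace and fixes every state on it.

### 5.1 Two States

**Lemma 5.1.** *For $d\ge r\ge4$ and $\varepsilon\le\varepsilon_0(\gamma)$, we have $\mathsf S(d,r,K,\varepsilon)\ge\gamma\varepsilon e^L$.*

*Proof.* For $b\in\{0,1\}$, consider the two-qubit state
$$\rho_b=\frac{|0\rangle\langle0|\otimes I+e^{-L}|1\rangle\langle1|\otimes|b\rangle\langle b|}{2+e^{-L}}.$$
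Then $\|\rho_0-\rho_1\|_1\le e^{-L}$. By Lemma 3.2,
$$\rho_0^\Lambda-\rho_1^\Lambda=\frac{N\otimes\sigma_z}{2L}+O(\varepsilon^2).$$
The two targets are thus at trace distance $\kappa/(2L)+O(\varepsilon^2)$. If $n$ copies suffice, the triangle inequality gives
$$\frac{2\varepsilon}{1-\gamma}-O(\varepsilon^2)\le2\varepsilon+ne^{-L},$$
which implies the claim. ∎

This pair shows that the order $K^2/L$ in Theorem 3.1 is optimal. It also shows that estimating the mean of a norm-one observable in $\rho^\Lambda$ to additive error $\varepsilon$ can require $\exp(\Omega(K^2/\varepsilon))$ copies, because such an estimate distinguishes $\rho_0$ from $\rho_1$.

The bound of Lemma 5.1 applies equally to the information projection that quantum iterative scaling aims to compute. By symmetry, $a=\operatorname{tr}(\Lambda\rho_b^\Lambda)$ does not depend on $b$. On the linear family of states $\sigma$ with $\operatorname{tr}(\Lambda\sigma)=a$, the relative entropies $D(\sigma\|\rho_b)$ and $D(\sigma\|\rho_b^\Lambda)$ differ by a constant. So $\rho_0^\Lambda$ and $\rho_1^\Lambda$ are the information projections of the two priors onto one known linear family.

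### 5.2 Hiding a Subspace

Let $m=2k$, $1\le l\le k/2$, and $0<\xi,\nu\le1$. Take independent Gaussian matrices $G$ and $G'$ of sizes $m\times k$ and $m\times l$. Let $\Pi$ project onto the range of $G$, and define
$$X=\xi GG^\dagger+G'G'^\dagger,\qquad\tau=\operatorname{tr}(G^\dagger G)^{-1},\qquad W=(1+\nu\xi)\Pi-\tau(I-\Pi).$$
By Lemma 2.2,
$$\mathbb E\operatorname{tr}W=\nu\xi k,\qquad\mathbb E\|W\|\le1+\nu\xi+O(1/k),\qquad\mathbb E\|W\|^2=O(1).\tag{8}$$

Write $\mathbb E_\nu[\,\cdot\,]=\mathbb E[e^{-\nu\operatorname{tr}X}\,\cdot\,]$. By unitary and permutation invariance, $\mathbb E_\nu X^{\otimes j}=\sum_\lambda a_\lambda P_\lambda$ for scalars $a_\lambda\ge0$.

**Lemma 5.2.** *If $\operatorname{ht}\lambda\le l$ and $\square$ is a removable box of content $c$, then $a_\lambda\ge\frac12(l+c)\,a_{\lambda-\square}$.*

*Proof.* After normalization, the weight $e^{-\nu\operatorname{tr}X}$ only changes the variances of $G$ and $G'$. Under this measure, $X$ has the law of $G''\Sigma G''^\dagger$ for a Gaussian matrix $G''$. Here $\Sigma$ is diagonal, with $k$ entries $\xi/(1+\nu\xi)$ and $l$ entries $1/(1+\nu)$.

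By Wick's formula, the mean of its $j$-th tensor power is $\sum_\pi p_\pi(\Sigma)\,\pi$. The sum is over permutations of the factors, and $p_\pi$ is the power sum polynomial for the cycle type of $\pi$. The Frobenius character formula gives
$$a_\lambda=\mathbb E_\nu[1]\operatorname{hook}(\lambda)\,s_\lambda(\Sigma),$$
where $\operatorname{hook}(\lambda)$ is the product of the hook lengths.

By Lemma 2.3, sending the first $k$ entries of $\Sigma$ to zero cannot increase $s_\lambda/s_{\lambda-\square}$. The hook-content formula says that $\operatorname{hook}(\lambda)s_\lambda(1^l)$ is the product of $l+c'$ over the contents $c'$ of all boxes of $\lambda$. Therefore $a_\lambda/a_{\lambda-\square}\ge(l+c)/(1+\nu)$. ∎

**Lemma 5.3.** *If $\lambda$ has $j\ge0$ boxes and $\operatorname{ht}\lambda\le l/2$, then*
$$0\preceq\mathbb E_\nu\big[P_\lambda X^{\otimes j}\otimes W^{\mathsf T}\big]\preceq\frac{4\xi m}{l}\,a_\lambda\,P_\lambda\otimes I.$$

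*Proof.* Let $\bar\partial_{pq}=\partial/\partial\overline{G}_{pq}$. Gaussian integration by parts reads
$$(1+\nu\xi)\,\mathbb E_\nu[G_{pq}F]=\mathbb E_\nu[\bar\partial_{pq}F].$$
Put $C=(G^\dagger G)^{-1}G^\dagger$, so that $\Pi=GC$. Differentiation gives
$$\bar\partial_{pq}C=(G^\dagger G)^{-1}|q\rangle\langle p|(I-\Pi),\qquad\bar\partial_{pq}X=\xi G|q\rangle\langle p|.$$
Take $F=C_{qp'}X^{\otimes j}$ and sum over $q$. We obtain
$$\mathbb E_\nu[W_{pp'}X^{\otimes j}]=\sum_{i=1}^jB_i\,(|p'\rangle\langle p|)_i,\qquad B_i=\xi\,\mathbb E_\nu\big[X^{\otimes(i-1)}\otimes\Pi\otimes X^{\otimes(j-i)}\big].$$
To justify the integration by parts, replace $(G^\dagger G)^{-1}$ by $(G^\dagger G+zI)^{-1}$ in $C$, $\Pi$, and $\tau$. The same formulas hold, and we let $z\downarrow0$ by dominated convergence, using $\mathbb E\tau^2<\infty$.

Let $E_i$ be $|\phi\rangle\langle\phi|$ acting on factors $i$ and $j+1$, where $|\phi\rangle=\sum_p|p\rangle|p\rangle$. The identity becomes
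$$\mathbb E_\nu[X^{\otimes j}\otimes W^{\mathsf T}]=\sum_{i=1}^jB_iE_i.\tag{9}$$
This proves the lemma for $j=0$, so assume $j\ge1$.

Put $E=\sum_iE_i$, an operator familiar from port-based teleportation [IH08]. Let $J_i$ be the sum of the transpositions $(i\;i')$ over $i'\le j$ with $i'\ne i$. Since $(i\;i')E_i=E_{i'}E_i$ and $E_i^2=mE_i$, we have $J_iE_i=(E-m)E_i$. Also, $J_i$ commutes with $E$. Thus every polynomial $f$ satisfies
$$\sum_if(J_i)E_i=f(E-m)E.\tag{10}$$

Now restrict to the range of $P_\lambda\otimes I$. Apply (10) to the polynomial whose roots are the contents $c$ of the removable boxes of $\lambda$. The left side vanishes, so every nonzero eigenvalue of $E$ has the form $m+c$.

The operator $B_j$ commutes with the unitary group and with permutations fixing $j$. It is therefore a scalar $\beta_c$ on each $V_\lambda\otimes S^{\lambda-\square}$. Since $0\preceq\Pi\preceq I$, Lemma 5.2 gives
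$$0\le\beta_c\le\xi a_{\lambda-\square}\le\frac{2\xi a_\lambda}{l+c}.$$
Choose $f$ with $f(c)=\beta_c$ for all these contents. Then $B_j=f(J_j)$, and conjugating by permutations gives $B_i=f(J_i)$ for all $i$.

By (9) and (10), the operator in the lemma equals $f(E-m)E$. Each of its eigenvalues is $0$ or $(m+c)\beta_c$. Finally, $c\ge-l/2$ implies $0<(m+c)/(l+c)\le2m/l$. ∎

**Proposition 5.1.** *For each $j\ge0$, let $\mathcal E_j$ be a channel from $(\mathbb C^m)^{\otimes j}$ to $\mathbb C^2\otimes\mathbb C^m$. Define*
$$\Omega(X)=\sum_{j\ge0}e^{-\nu\operatorname{tr}X}\frac{\nu^j}{j!}\,\mathcal E_j(X^{\otimes j}).\tag{11}$$
*For every Hermitian qubit operator $w$ with $\|w\|\le1$,*
$$\big|\mathbb E\operatorname{tr}[(w\otimes W)\Omega(X)]\big|\le\frac{4\xi m}{l}+O\Big(\nu^{1/4}\sqrt{m/l}\Big).$$

*Proof.* Split $X^{\otimes j}=\sum_\lambda P_\lambda X^{\otimes j}$. The Choi representation provides $C_j\succeq0$, whose partial trace over the output is $I$, such that
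$$\operatorname{tr}[F\mathcal E_j(A)]=\operatorname{tr}[C_j(A\otimes F^{\mathsf T})].$$
By Lemma 5.3, a diagram with $\operatorname{ht}\lambda\le l/2$ contributes at most
$$\frac{4\xi m}{l}\cdot\frac{\nu^j}{j!}\,a_\lambda\operatorname{tr}P_\lambda$$
in absolute value. The numbers $\frac{\nu^j}{j!}a_\lambda\operatorname{tr}P_\lambda$ are the probabilities of the outcomes $(j,\lambda)$, so they sum to $1$.

Given $X$, the variable $j$ is Poisson with mean $\nu\operatorname{tr}X$. Hence $\mathbb Ej\le\nu m^2$. By (1) and Markov's inequality, the event $\operatorname{ht}\lambda>l/2$ has probability at most $4m\sqrt\nu/l$. Cauchy-Schwarz and (8) bound its contribution by the second term. ∎

### 5.3 Sample Lower Bound

**Theorem 5.1.** *For $d\ge r\ge4$ and $\varepsilon\le\varepsilon_0(\gamma)$, we have $\mathsf S(d,r,K,\varepsilon)\ge\varepsilon^{11}r^2e^L$.*

*Proof.* If $r\le\varepsilon^{-2}$, this follows from Lemma 5.1. Otherwise, choose
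$$k=\lfloor r/4\rfloor,\quad m=2k,\quad l=\lceil\varepsilon k\rceil,\quad\xi=\varepsilon^3,\quad n=\lfloor\varepsilon^{10}m^2e^L/2\rfloor,\quad\nu=2ne^{-L}/m^2.$$
Then $\nu\le\varepsilon^{10}$ and $n\ge\varepsilon^{11}r^2e^L$. Suppose that an algorithm achieves error $\varepsilon$ with $n$ copies. We run it on the random state
$$\rho\ \propto\ |0\rangle\langle0|\otimes I+e^{-L}|1\rangle\langle1|\otimes X/m.\tag{12}$$

First we put the algorithm in the form (11). Given $j$ copies of $X/\operatorname{tr}X$, attach the qubit $|1\rangle$ to each. Add an independent Poisson number, with mean $2n$, of copies of the known state $|0\rangle\langle0|\otimes I/m$. Shuffle all the systems uniformly. Run the algorithm on the first $n$ of them, or output a fixed state if there are fewer than $n$. This defines a channel $\mathcal E_j$ that does not depend on $X$.

If $j$ is Poisson with mean $\nu\operatorname{tr}X$, the two Poisson means are in the same ratio as the traces of the two blocks of (12). Conditioned on their total number, the shuffled systems are therefore independent copies of $\rho$. By Chebyshev's inequality, there are fewer than $n$ with probability at most $2/n$. Hence $\operatorname{dist}(\Omega(X),\rho^\Lambda)\le\varepsilon+2/n$.

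Take $w=\operatorname{sign}N$. With our parameters, the bound in Proposition 5.1 is $O(\varepsilon^2)$. Together with (8), this gives
$$\mathbb E\operatorname{tr}[(w\otimes W)\rho^\Lambda]\le2\varepsilon+o(\varepsilon).\tag{13}$$

Next we compute the left side. For the Gaussian matrix $G''=(G\;\;G')$, we have $\xi G''G''^\dagger\preceq X\preceq G''G''^\dagger$. By Lemma 2.2, except with probability $e^{-\Omega(m)}$, every nonzero eigenvalue of $e^{-L}X/m$ equals $e^{-u}$ for some $u=L+O(\ln(1/\varepsilon))$.

On this event, apply Lemma 3.2 in each eigenspace of $X$. The projection of the right side of (12) is
$$|0\rangle\langle0|\otimes I+\frac{N\otimes\Pi'}{L}+o(\varepsilon)$$
in operator norm, where $\Pi'$ is the support projection of $X$. We have $\Pi'\succeq\Pi$ and $\operatorname{tr}(\Pi'-\Pi)=l=o(m)$. After normalization,
$$\Big\|\rho^\Lambda-\frac{|0\rangle\langle0|\otimes I+N\otimes\Pi/L}{m+kK^2/L}\Big\|_1=o(\varepsilon).$$
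The exceptional event contributes $o(\varepsilon)$ to the expectation, by (8) and $m\ge\varepsilon^{-2}/3$.

Now $\operatorname{tr}(wN)=\kappa$ and $\operatorname{tr}(W\Pi)=(1+\nu\xi)k$. It follows that
$$\mathbb E\operatorname{tr}[(w\otimes W)\rho^\Lambda]=\frac{w_{00}\,\nu\xi k+(1+\nu\xi)k\kappa/L}{m+kK^2/L}+o(\varepsilon)=\frac{\kappa}{2L}+o(\varepsilon).$$
Since $\kappa/(2L)=2\varepsilon/(1-\gamma)$, this contradicts (13) for small $\varepsilon$. ∎

### 5.4 Complexity Theorem

**Theorem 5.2.** *As $\varepsilon\to0$, uniformly over $K\ge1$ and $d\ge r\ge4$,*
$$\ln\frac{\mathsf S(d,r,K,\varepsilon)}{r^2}=(1+o(1))\frac{K\sqrt{K^2+4}}{4\varepsilon},\qquad\ln\frac{\mathsf Q(d,r,K,\varepsilon)}{r}=(1+o(1))\frac{K\sqrt{K^2+4}}{8\varepsilon}.$$

*Proof.* A factor $\operatorname{poly}(e^K/\varepsilon)$ has logarithm $O(K+\ln(1/\varepsilon))=o(\kappa/\varepsilon)$. Since $\gamma$ can be taken arbitrarily small, Theorem 4.1 gives the upper bound on $\mathsf Q$, and Theorem 5.1 gives the lower bound on $\mathsf S$.

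Now use (2) with $\theta=\varepsilon^2$. Applied at accuracy $\varepsilon-\varepsilon^2$, it gives the upper bound on $\mathsf S$. Applied at accuracy $\varepsilon$, it gives the lower bound on $\mathsf Q$. ∎

## 6 Summary

We have determined the cost of one Kullback-Leibler Legendre-Bregman projection on an unknown quantum state. It is quadratic in the rank for samples, linear in the rank for queries, and exponential in $1/\varepsilon$ with an explicit rate in both models. An implementation with cost polynomial in $1/\varepsilon$ must therefore assume more about the prior, such as access to its logarithm or a lower bound on its nonzero eigenvalues.

Three questions remain. First, we have counted only copies and queries, and have not analyzed gate complexity. Second, our query exponent uses a purifying register of dimension $2r$, and it may change when that register is much larger. Third, the mechanism behind Lemma 3.2 is the slow divergence of $\ln x$ at zero. For other Legendre functions $f$, it would be interesting to determine the cost in terms of the growth of $f'$ at the boundary of the domain.

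## References

[AAKS21] A. Anshu, S. Arunachalam, T. Kuwahara, and M. Soleimanifar. Sample-efficient learning of interacting quantum systems. *Nature Physics* 17, 2021.

[And88] T. Ando. Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. *Math. Z.* 197, 1988.

[BCC+15] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari, and R. D. Somma. Simulating Hamiltonian dynamics with a truncated Taylor series. *Phys. Rev. Lett.* 114, 2015.

[BKS75] M. Sh. Birman, L. S. Koplienko, and M. Z. Solomyak. Estimates of the spectrum of a difference of fractional powers of selfadjoint operators. *Izv. Vyssh. Uchebn. Zaved. Mat.*, 1975.

[Don91] M. J. Donald. Continuity and relative Hamiltonians. *Comm. Math. Phys.* 136, 1991.

[DR72] J. N. Darroch and D. Ratcliff. Generalized iterative scaling for log-linear models. *Ann. Math. Statist.* 43, 1972.

[Fre95] Y. Freund. Boosting a weak learning algorithm by majority. *Inform. and Comput.* 121, 1995.

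[GJW24] M. Gao, Z. Ji, and F. Wei. Quantum maximum entropy inference and Hamiltonian learning. arXiv:2407.11473.

[GL20] A. Gilyén and T. Li. Distributional property testing in a quantum world. *ITCS*, 2020.

[GSLW19] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

[Has07] M. B. Hastings. Quantum belief propagation: an algorithm for thermal quantum systems. *Phys. Rev. B* 76, 2007.

[HT03] U. Haagerup and S. Thorbjørnsen. Random matrices with complex Gaussian entries. *Expo. Math.* 21, 2003.

[IH08] S. Ishizaka and T. Hiroshima. Asymptotic teleportation scheme as a universal programmable quantum processor. *Phys. Rev. Lett.* 101, 2008.

[Ji22] Z. Ji. Classical and quantum iterative optimization algorithms based on matrix Legendre-Bregman projections. arXiv:2209.14185.

[KT21] A. Khare and T. Tao. On the sign patterns of entrywise positivity preservers in fixed dimension. *Amer. J. Math.* 143, 2021.

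[LJ26] G. J. Lee and S. Jo. Fidelity estimation to a known quantum state is nearly quadratic in the smaller rank. arXiv:2608.01770.

[LW18] G. H. Low and N. Wiebe. Hamiltonian simulation in the interaction picture. arXiv:1805.00675.

[MK00] D. Maiwald and D. Kraus. Calculation of moments of complex Wishart and complex inverse Wishart distributed matrices. *IEE Proc. Radar Sonar Navig.* 147, 2000.

[OV96] A. Okounkov and A. Vershik. A new approach to representation theory of symmetric groups. *Selecta Math.* 2, 1996.

[PSTW25] A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.

[QKR24] Y. Qiu, K. Koor, and P. Rebentrost. The quantum Esscher transform. arXiv:2401.07561.

[TWZ25] E. Tang, J. Wright, and M. Zhandry. Conjugate queries can help. arXiv:2510.07622.
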